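\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\SE}{\widehat{SE}}

\title{When Is Ordinary Sample Splitting Valid for the CATE Variance Test?\\ A Reflection Principle for Convex Propensity Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of the Conditional Average Treatment Effect (CATE) is a difference of two mean squared errors of the doubly robust score. Neither is Neyman orthogonal, so estimating them with different propensity fits leaves a first-order error. For this reason \citet{yu} rules out ordinary sample splitting. We ask how large the error is, and find that for a wide class of learners it does no harm. Suppose the propensity score is fitted by logistic likelihood with any convex penalty, is consistent at the usual rate and uniformly, and moves by $o(n^{-1/2})$ when one observation is deleted. The sparse logistic Lasso is an example. If each half of the sample is cross-fitted separately, the split test with its uncorrected standard error has asymptotic size at most $\alpha$. This holds although each half may have bias far above $n^{-1/2}$ and the limit need not be normal. The reason is that the fit acts on the treatment component of the squared score as a reflection, which cannot increase its length. If each of $2K$ fits instead uses all the other folds, that component is stretched by a factor of at most $(2K+1)/(2K-1)$. Both bounds are attained. Convexity cannot be dropped, and the stability rate cannot be relaxed to any positive multiple of $n^{-1/2}$.
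\end{abstract}

\section{Introduction}

Inference with machine-learned nuisance functions usually rests on Neyman orthogonality. When a moment is insensitive to its nuisances, errors of order $o_P(n^{-1/4})$ can be ignored \citep{dml}. When it is sensitive, they enter at first order, and the moment is normally corrected or abandoned.

The heterogeneity test of \citet{yu} meets this issue in an unusual form. Its target is the CATE variance $\theta_0=V_\tot-V_\res$, the total variance of the doubly robust score minus its residual variance. The same-sample estimator degenerates at $\theta_0=0$. The remedy of \citet{wgsc} is to estimate the two terms on different halves of the data. Yu observes that both terms have a nonzero derivative in the propensity score. Ordinary splitting therefore leaves a linear functional of the difference between two propensity fits. Rate conditions bound its contribution to the test statistic only by $o_P(n^{1/4})$. Yu concludes that ordinary splitting is invalid and proposes an intra-fold split in which both terms share one fit.

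This leaves a question: what does the leftover term do for the learners that are used to fit propensity scores? The two fits have the same distribution, so any deterministic bias cancels, and what remains is their fluctuation. One might expect it at least to add variance that the standard error omits.

We show that it does not, for stable convex-penalized logistic learners, when each half is trained on its own data. The squared score contains a component $b(X)\{D-e_0(X)\}$. Its derivative in the propensity score is $-2b(X)$, where the factor two comes from squaring the inverse weight. If the learner responds to this component through a linear map $S$, the net effect replaces $b$ by $b-2Sb$. For maximum likelihood, $S$ is a projection and $\mathrm{Id}-2S$ is a reflection, so the variance is unchanged. A convex penalty makes the response nonlinear, but the reflected map remains nonexpansive.

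Theorem~\ref{thm:main} turns this picture into a tail bound with the exact Gaussian constant. The ordinary split has the same limiting standard error as the intra-fold split, and its tails are no heavier. The theorem also gives the exact worst case when the fits are trained across the two halves. A nominal $5\%$ test then has worst-case size $29.2\%$ with two folds and $8.9\%$ with ten. Proposition~\ref{prp:learners} verifies the conditions for the logistic Lasso under the usual sparsity requirement. Proposition~\ref{prp:fail} shows that the stability threshold is exact. It also confirms Yu's warning that rate conditions alone are not enough.

Three strands of earlier work are relevant. The first concerns heterogeneity tests. Besides \citet{yu} and \citet{wgsc}, \citet{he} derive non-normal limits of cross-fitted tests in experiments with known assignment probability, and \citet{fava} proves normality of nonregular cross-fitted statistics under a locality condition. The difficulty here is different. A first-order nuisance error is present, and we leave it uncorrected.

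The second strand shows that estimating the propensity score can lower the variance of a weighted estimator \citep{rmn,hir}; see \citet{su} for logistic models of growing dimension. There the map is $\mathrm{Id}-S$, and the analysis uses an asymptotic expansion of an unpenalized fit, as in \citet{newey}. Our parametric calculation in Section~\ref{sec:logit} is of that classical kind. The main theorem assumes no expansion, no undersmoothing and no smoothness of the penalty.

The third strand concerns convex estimation. Nonexpansiveness of the reflected map goes back to \citet{minty}. Combining a Lipschitz property of the fit with concentration of the noise is standard \citep{vdgw,kur}, and \citet{bz} use such properties for debiased inference under Gaussian designs. Those arguments do not transfer directly to a binary treatment, because Lipschitz functions of Bernoulli variables do not concentrate at a dimension-free rate. We work instead with the optimal value of the objective, a device used by \citet{chatterjee} and in universality proofs \citep{ms}. We combine it with leave-one-out stability \citep{be,csa} and the discrete isoperimetric inequality of \citet{bobkov}. To our knowledge, the resulting sharp tail bounds and the validity of the uncorrected split are new.

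Section~\ref{sec:frame} defines the statistic and isolates its first-order error. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\section{Framework and the Split Statistic}\label{sec:frame}

\subsection{Setup}

We observe i.i.d.\ data $O_i=(Y_i,D_i,X_i)$, $i\le n$, from a fixed law $P$, with $D_i\in\{0,1\}$. The covariate space is arbitrary. Put
\[
\mu_0(d,x)=\E[Y\mid D=d,X=x],\qquad \sigma_d^2(x)=\Var(Y\mid D=d,X=x),
\]
and $e_0(x)=\E[D\mid X=x]$. Under unconfoundedness the CATE is $\tau_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$, with mean $\tau_\ATE$. We also write
\[
\varepsilon=Y-\mu_0(D,X),\qquad u=D-e_0(X),\qquad \nu=e_0(1-e_0).
\]
For a possibly random function $g$, $Pg$ integrates over a new observation, $\|g\|_{P,2}^2=Pg^2$, and $\|g\|_\nu^2=P[\nu g^2]$. The average over an index set $T$ is $\Pn_Tg$.

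\subsection{The Target and the Ordinary Split}

The doubly robust score and its two squared losses are
\begin{gather*}
\psi=\tau_0(X)+\Big(\frac{D}{e_0(X)}-\frac{1-D}{1-e_0(X)}\Big)\varepsilon,\\
L_\tot=(\psi-\tau_\ATE)^2,\qquad L_\res=(\psi-\tau_0(X))^2 .
\end{gather*}
Their means $V_\tot$ and $V_\res$ satisfy $V_\tot-V_\res=\Var(\tau_0(X))=\theta_0$. The null hypothesis is $\theta_0=0$. Let $\sigma^2=\{\Var(L_\tot)+\Var(L_\res)\}/2$.

\begin{assumption}\label{as:P}
The function $e_0$ is bounded away from $0$ and $1$, the functions $\mu_0$ and $\E[\varepsilon^4\mid D,X]$ are bounded, and $\sigma^2>0$.
\end{assumption}

Fix $K$ and divide the indices, independently of the data, into $2K$ folds $\mathcal I_k$ of size $n/(2K)$. Odd folds estimate $V_\tot$ and have sign $s_k=1$. Even folds estimate $V_\res$ and have sign $s_k=-1$. The nuisances for fold $k$ are trained on a set $T_k$, chosen in one of two ways.
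\begin{itemize}
\item \emph{Separate training} ($K\ge2$): $T_k$ consists of the other folds of the same parity. The two halves are then analyzed independently.
\item \emph{Pooled training} ($K\ge1$): $T_k$ consists of all the other folds.
\end{itemize}
Let $m=|T_k|$. Each observation lies in $r=2Km/n$ training sets, so $r=K-1$ under separate training and $r=2K-1$ under pooled training.

Let $L_k$ be $L_\tot$ or $L_\res$ according to the parity of $k$. Let $\hat L_k$ be its plug-in version, using $\hat e_k,\hat\mu_k$ in the score and $\hat\tau_{\ATE,k}$ or $\hat\tau_k$ as the predictor. With $\hat\sigma_k^2$ the sample variance of $\hat L_k$ on $\mathcal I_k$, define
\[
\hat\theta=\frac1K\sum_{k=1}^{2K}s_k\Pn_{\mathcal I_k}\hat L_k,\qquad
\SE^2=\frac1{K^2}\sum_{k=1}^{2K}\frac{\hat\sigma_k^2}{|\mathcal I_k|}.
\]
The test rejects when $\hat\theta/\SE>z_{1-\alpha}$, where $0<\alpha<1/2$. The standard error makes no allowance for nuisance estimation.

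\begin{assumption}\label{as:other}
With probability tending to one, $\hat\mu_k$ and $\hat\tau_k$ are bounded by a constant. The errors $\|\hat\mu_k(d,\cdot)-\mu_0(d,\cdot)\|_{P,2}$, $\|\hat\tau_k-\tau_0\|_{P,2}$ and $|\hat\tau_{\ATE,k}-\tau_\ATE|$ are $o_P(n^{-1/4})$.
\end{assumption}

These three learners are otherwise arbitrary.

\subsection{The First-Order Error}

Define
\[
b=\frac{\sigma_1^2}{e_0^2}-\frac{\sigma_0^2}{(1-e_0)^2},\qquad \sigma_b=\|b\|_\nu,\qquad \rho=\sigma_b^2/\sigma^2 .
\]
The derivative found by \citet{yu} is $-2b$. Write $k(i)$ for the fold containing $i$.

\begin{proposition}[Expansion]\label{prp:exp}
Let Assumptions~\ref{as:P} and~\ref{as:other} hold. Suppose each $\hat e_k$ is bounded away from $0$ and $1$ and $\|\hat e_k-e_0\|_{P,2}=o_P(n^{-1/4})$. Then $\frac{\sqrt n}{2}\SE\to\sigma$ in probability and
\[
\tfrac{\sqrt n}{2}(\hat\theta-\theta_0)=A_n+W_n+o_P(1),
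\]
where
\begin{align*}
A_n&=\frac1{\sqrt n}\sum_{i=1}^n a_i,\qquad a_i=s_{k(i)}\{L_{k(i)}(O_i)-PL_{k(i)}-b(X_i)u_i\},\\
W_n&=\frac1{\sqrt n}\sum_{i=1}^n s_{k(i)}b(X_i)u_i-\frac{\sqrt n}{K}\sum_{k=1}^{2K}s_kP[b(\hat e_k-e_0)].
\end{align*}
Moreover $\E a_i=0$, $\E[a_iu_i\mid X_i]=0$ and $\Var(A_n)=\sigma^2-\sigma_b^2$. In particular $0\le\rho\le1$.
\end{proposition}

The proof is in Appendix~\ref{app:exp}. The second sum in $W_n$ is the uncancelled error. The same function $b$ appears in the first sum, which is part of the sampling noise of the squared score. The two sums have to be studied together.

\section{Validity of the Ordinary Split}\label{sec:main}

\subsection{The Reflection in a Parametric Model}\label{sec:logit}

Suppose $e_0$ follows a logistic model with finitely many bounded regressors $\phi$, fitted by maximum likelihood. Let $\Pi$ be the orthogonal projection onto their span for the norm $\|\cdot\|_\nu$. The usual expansion of the likelihood equations gives
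\[
P[b(\hat e_k-e_0)]=\Pn_{T_k}[(\Pi b)u]+o_P(n^{-1/2}).
\]
Summing over folds,
\begin{equation}\label{eq:logit}
W_n=\frac1{\sqrt n}\sum_i s_{k(i)}\beta(X_i)u_i+o_P(1),\qquad
\beta=\begin{cases}b-2\Pi b&\text{(separate)},\\[2pt] b+\frac2r\Pi b&\text{(pooled)}.\end{cases}
\end{equation}
Since $\|b-2\Pi b\|_\nu=\|b\|_\nu$, separate training changes the estimator at first order and leaves its variance unchanged. This is so whether or not $b$ lies in the span of the regressors.

\subsection{Convex Learners}

Regularized fits need not have such an expansion. Let $\Lambda(y)=\log(1+e^y)$, so that $\Lambda'$ is the logistic function, and write $e_0=\Lambda'(f_0)$. We consider $\hat e=\Lambda'(\hat f)$, where
\begin{equation}\label{eq:fit}
\hat f\in\arg\max_{f\in\mathcal F_m}\ \sum_{i\in T}\{D_if(X_i)-\Lambda(f(X_i))\}-J_m(f),\qquad |T|=m .
\end{equation}
Let $\hat f^{-i}$ solve the same problem with the $i$th summand deleted. We take maximizers to exist and to be selected measurably and symmetrically in the observations.

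\begin{assumption}\label{as:convex}
\emph{(i) Convexity.} The set $\mathcal F_m$ and the penalty $J_m:\mathcal F_m\to\mathbb R$ are nonrandom and convex. All members of $\mathcal F_m$, and $f_0$, are bounded in absolute value by a constant $B$.

\emph{(ii) Consistency.} $\E\|\hat f-f_0\|_{P,2}^4=o(m^{-1})$ and $\|\hat f-f_0\|_\infty=o_P(1)$.

\emph{(iii) Stability.} $\big(\E\|\hat f-\hat f^{-i}\|_\infty^8\big)^{1/8}=o(m^{-1/2})$ for $i\in T$.
\end{assumption}

The first part of (ii) is the usual $o(n^{-1/4})$ rate in moment form. The assumption allows a large bias. For example, let $e_0\ne1/2$ be constant and $Pb\neq0$, and fit a constant with $J_m(f)=m^{2/3}f^2$. Each half then has an error of order $n^{-1/3}$. The assumption also allows non-normal limits, which arise when $f_0$ lies on the boundary of a constraint.

\subsection{The Main Theorem}

\begin{theorem}[Sharp tail bound]\label{thm:main}
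Let Assumptions~\ref{as:P}--\ref{as:convex} hold. Put
\[
\kappa=1\quad\text{under separate training},\qquad
\kappa=\frac{2K+1}{2K-1}\quad\text{under pooled training}.
\]
Then, whatever the value of $\theta_0\ge0$, for every $x>0$ and either sign,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\Pr\Big(\pm\frac{\hat\theta-\theta_0}{\SE}>x\Big)\le1-\Phi\Big(\frac{x}{\sqrt{1+(\kappa^2-1)\rho}}\Big).
\end{equation}
For every $P$ satisfying Assumption~\ref{as:P}, some learner satisfying Assumption~\ref{as:convex} attains equality for all $x$.

In particular, under separate training the test has asymptotic size at most $\alpha$, and $\hat\theta\pm z_{1-\alpha/2}\SE$ has asymptotic coverage at least $1-\alpha$. Under either scheme $\hat\theta-\theta_0=O_P(n^{-1/2})$, and the power tends to one when $\theta_0>0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It changes about $\sqrt n$ randomly chosen treatment labels, so as to tilt the propensity score in the direction $b$. The change in the maximum of \eqref{eq:fit} approximates a multiple of $P[b(\hat e-e_0)]$. Unlike that functional, it has increments that convexity controls sharply. We then view the statistic as a function of independent swaps between odd and even folds and apply isoperimetry on the cube.

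Table~\ref{tab} evaluates the bound. Since $\rho\le1$, multiplying $\SE$ by $\kappa$ restores validity under pooled training without estimating $b$. The value $\rho=1$ occurs in Section~\ref{sec:fail}, so no smaller constant works for all $P$.

\begin{table}[ht]\centering
\caption{Largest limiting size (\%) of the nominal $5\%$ test, computed from \eqref{eq:main}}\label{tab}
\begin{tabular}{lccccc}\hline
&Separate&\multicolumn{4}{c}{Pooled, by number of folds $2K$}\\
&any $K\ge2$&2&4&10&20\\\hline
$\rho=1/3$&5.0&19.5&9.6&6.4&5.6\\
$\rho=1$&5.0&29.2&16.2&8.9&6.8\\\hline
\end{tabular}
\end{table}

\section{Examples and Counterexamples}\label{sec:ex}

\subsection{Sieves and the Lasso}

In the next result the dictionary $\phi=(\phi_1,\dots,\phi_p)^\top$ may change with $m$.

\begin{proposition}[Learners covered]\label{prp:learners}
\emph{(a)} Suppose $P[\phi\phi^\top]$ is the identity and $\sup_x\|\phi(x)\|_2^2=o(\sqrt m)$. Then every learner satisfying Assumption~\ref{as:convex}(i) with $\mathcal F_m$ in the span of $\phi$ also satisfies Assumption~\ref{as:convex}(iii).

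\emph{(b)} Suppose $|\phi_j|\le1$ and the eigenvalues of $\Sigma=P[\phi\phi^\top]$ are bounded away from zero and infinity. Let $\gamma_*$ have at most $q$ nonzero entries, where $q\ge1$, and let the nonrandom $\lambda$ satisfy
\[
\lambda\ge6\sqrt{\log(pm)/m},\qquad q\lambda^2=o(m^{-1/2}),\qquad \|\phi^\top\gamma_*-f_0\|_\infty\le\sqrt q\,\lambda .
\]
Take $\mathcal F_m=\{\phi^\top\gamma:\|\phi^\top\gamma\|_\infty\le B\}$ with $B>\|f_0\|_\infty$, and $J_m=m\lambda\|\gamma\|_1$. Then Assumption~\ref{as:convex} holds. The bound \eqref{eq:main} also holds for the logistic Lasso without the constraint.
\end{proposition}

The proof is in Appendix~\ref{app:learners}. Part (a) makes stability automatic for total variation penalties, group penalties and convex shape constraints on such a sieve. At the smallest $\lambda$, part (b) asks for $q\log(pm)=o(\sqrt m)$. This is the condition already used to obtain the $o_P(n^{-1/4})$ rate. No support recovery is needed, and $b$ need not be sparse.

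\subsection{The Roles of Convexity and Stability}\label{sec:fail}

Let $X$ be uniform on $[0,1]$ and $D$ a fair coin, and let $Y$ be $D$ times a fair sign, with the three draws independent. Then $\theta_0=0$, $L_\tot=L_\res=4D$, $b=4$ and $\rho=1$. Set all nuisances other than the propensity score to their true value, zero. Use separate training.

\begin{proposition}[Failure]\label{prp:fail}
In this model the following hold.

\emph{(a)} For every $\epsilon>0$, some bounded learner satisfies Assumption~\ref{as:convex}(ii) and (iii) and gives limiting size $1-\Phi(z_{1-\alpha}/(1+2\epsilon))>\alpha$.

\emph{(b)} For every $R>0$, some learner satisfies Assumption~\ref{as:convex}(i) and (ii), obeys $\|\hat f-\hat f^{-i}\|_\infty\le8R/\sqrt m$ on every sample for large $m$, and gives
\[
\liminf_n\Pr(\hat\theta/\SE>z_{1-\alpha})>\alpha .
\]
As $R\to\infty$, the learners can be chosen so that this lower limit is at least $1/2-o(1)$.
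\end{proposition}

The proof is in Appendix~\ref{app:fail}. The learner in (b) is itself a constrained Lasso, with a dictionary fine enough to isolate individual observations.

\section{Conclusion}\label{sec:end}

The squared doubly robust score is not orthogonal, but its derivative is tied to its own sampling noise. For stable convex likelihood learners, this tie makes the ordinary split valid under separate training. Under pooled training it limits the distortion to an explicit factor.

The theorem does not cover boosting, forests, or penalties tuned by cross-validation within each training set. For those learners the intra-fold split of \citet{yu} keeps the advantage of needing only rate conditions. Our results are also pointwise in $P$, and they leave the $n^{-1/2}$ scale of the split test unchanged.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{A\arabic{lemma}}

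\section{Appendix: Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{prp:exp}}\label{app:exp}

Fix a fold, condition on its training data, and drop the index $k$. Let $\pi$ be $\tau_\ATE$ or $\tau_0$, as appropriate, and let $\hat\pi$ be its estimate. With $\delta_d=\hat\mu(d,\cdot)-\mu_0(d,\cdot)$,
\[
\hat\psi=\tau_0+\Big(\frac D{\hat e}-\frac{1-D}{1-\hat e}\Big)\varepsilon+Q,\qquad
Q=\delta_1\Big(1-\frac D{\hat e}\Big)-\delta_0\Big(1-\frac{1-D}{1-\hat e}\Big).
\]
Since $\E[\varepsilon\mid D,X]=0$,
\[
P\hat L=P\Big[\frac{e_0\sigma_1^2}{\hat e^2}+\frac{(1-e_0)\sigma_0^2}{(1-\hat e)^2}\Big]+P(\tau_0-\hat\pi+Q)^2 .
\]
By Taylor's theorem the first term is $V_\res-2P[b(\hat e-e_0)]+o_P(n^{-1/2})$. For the second, note that $P[(\tau_0-\pi)(\pi-\hat\pi)]=0$ for both choices of $\pi$. Also $|\E[Q\mid X]|\le C|\hat e-e_0|(|\delta_0|+|\delta_1|)$ and $P(\pi-\hat\pi+Q)^2=o_P(n^{-1/2})$. The second term is therefore $P(\tau_0-\pi)^2+o_P(n^{-1/2})$, and
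\[
P\hat L=PL-2P[b(\hat e-e_0)]+o_P(n^{-1/2}).
\]
With probability tending to one,
\[
|\hat L-L|\le C(1+\varepsilon^2)(|\hat e-e_0|+|\delta_0|+|\delta_1|+|\hat\pi-\pi|),
\]
so $\|\hat L-L\|_{P,2}=o_P(1)$. The conditional Chebyshev and Markov inequalities give $(\Pn_{\mathcal I}-P)(\hat L-L)=o_P(n^{-1/2})$ and $\Pn_{\mathcal I}(\hat L-L)^2=o_P(1)$. The latter makes $\hat\sigma_k^2$ consistent for $\Var(L_k)$. Summing over folds proves the expansion and the limit of $\SE$.

Finally,
\[
\E[L\mid D,X]=(\tau_0-\pi)^2+\frac{D\sigma_1^2}{e_0^2}+\frac{(1-D)\sigma_0^2}{(1-e_0)^2}=\E[L\mid X]+b(X)u .
\]
Thus $\E[a_iu_i\mid X_i]=0$ and $\E a_i^2=\Var(L_{k(i)})-\sigma_b^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with three general lemmas. Let $c_B=\min_{|y|\le B}\Lambda''(y)>0$ and
\[
\ell_i(f)=D_i(f-f_0)(X_i)-\Lambda(f(X_i))+\Lambda(f_0(X_i)).
\]
The fit \eqref{eq:fit} maximizes $\sum_{i\in T}\ell_i-J_m$. Denote the maximum by $F$, and by $F^{-i}$ when $\ell_i$ is deleted.

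\begin{lemma}\label{lem:cvx}
Under Assumption~\ref{as:convex}(i), the following hold for $j\in T$.

\emph{(a)} If $\tilde f$ is the fit with labels $\tilde D_i$ and the same covariates, and $d=\tilde f-\hat f$, then
\[
\sum_{i\in T}\{\Lambda'(\tilde f(X_i))-\Lambda'(\hat f(X_i))\}d(X_i)\le\sum_{i\in T}(\tilde D_i-D_i)d(X_i).
\]

\emph{(b)} $c_B\sum_{i\in T\setminus\{j\}}(\hat f-\hat f^{-j})(X_i)^2\le\|\hat f-\hat f^{-j}\|_\infty$.

\emph{(c)} $|F-F^{-j}-\ell_j(\hat f)|\le\|\hat f-\hat f^{-j}\|_\infty$.
\end{lemma}

\begin{proof}
Moving from $\hat f$ toward any $f\in\mathcal F_m$ and using convexity of $J_m$ gives
\begin{equation}\label{eq:foc}
\sum_{i\in T}\{D_i-\Lambda'(\hat f(X_i))\}(f-\hat f)(X_i)\le J_m(f)-J_m(\hat f).
\end{equation}
Write this for each of two fits, with the other as $f$, and add. This gives (a). It also gives (b), since $|D_j-\Lambda'|\le1$. For (c), optimality gives $\ell_j(\hat f^{-j})\le F-F^{-j}\le\ell_j(\hat f)$, and $\ell_j$ is $1$-Lipschitz in $f(X_j)$.
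\end{proof}

The next lemma is a standard discrete form of the Skorokhod variance bound.

\begin{lemma}\label{lem:var}
Let $U_1,\dots,U_N$ be square-integrable functions of $N$ independent variables. Let $\E_j$ and $\Var_j$ act on the $j$th variable only. Then
\[
\Big\|\sum_lU_l\Big\|_{L^2}\le\sum_l\|\E_lU_l\|_{L^2}+\Big(\sum_l\E U_l^2+\sum_{l\ne j}\E\Var_jU_l\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The operators $\mathcal D_j=\mathrm{Id}-\E_j$ are commuting orthogonal projections. Hence
\[
\E\Big(\sum_l\mathcal D_lU_l\Big)^2=\sum_{l,j}\E[\mathcal D_jU_l\,\mathcal D_lU_j]\le\sum_{l,j}\E(\mathcal D_jU_l)^2 .
\]
Now write $U_l=\E_lU_l+\mathcal D_lU_l$.
\end{proof}

We apply it using $\E\Var_jU\le\E(U-U')^2$, valid for any $U'$ that does not depend on the $j$th variable.

For a function $w$ on the uniform cube $\{-1,1\}^N$, let $\nabla_lw$ be half of $w$ minus its value with coordinate $l$ flipped. Put $|\nabla w|^2=\sum_l(\nabla_lw)^2$ and $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The inequality of \citet{bobkov} states that
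\begin{equation}\label{eq:bobkov}
I(\E\Psi)\le\E\sqrt{I(\Psi)^2+|\nabla\Psi|^2}\qquad\text{for all }\Psi:\{-1,1\}^N\to[0,1].
\end{equation}

\begin{lemma}\label{lem:cube}
For all $v,x,\epsilon>0$ there is $\delta>0$ with the following property. For any $N$, every odd function $w$ on $\{-1,1\}^N$ with
\[
\E(|\nabla w|-v)_+^2+\E\max_l(\nabla_lw)^2\le\delta
\]
satisfies $\Pr(|w|>x)\le2\{1-\Phi(x/v)\}+\epsilon$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $w_n$ with $\delta\to0$. The Poincar\'e inequality gives $\E w_n^2\le\E|\nabla w_n|^2=O(1)$. Along a subsequence, $w_n$ therefore converges in law to a symmetric variable $W$, with distribution function $\Gamma$.

Let $\varphi:\mathbb R\to[0,1]$ have two bounded derivatives. Then
\[
|\nabla\varphi(w_n)|\le\{|\varphi'(w_n)|+C\max_l|\nabla_lw_n|\}\,|\nabla w_n| .
\]
Passing to the limit in \eqref{eq:bobkov} gives $I(\E\varphi(W))\le\E I(\varphi(W))+v\E|\varphi'(W)|$. Choose $\varphi$ equal to $1$ on $(-\infty,y]$ and to $0$ on $[y+h,\infty)$, with $|\varphi'|\le(1+h)/h$. The right side is at most $\{1+v(1+h)/h\}\{\Gamma(y+h)-\Gamma(y)\}$. Letting $h\downarrow0$ gives $I(\Gamma(y))\le v\Gamma'(y)$ for almost every $y$.

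We have $\Gamma(0)\ge1/2$. If $y>0$ and $\Gamma(y)<1$, monotonicity of $\Phi^{-1}\circ\Gamma$ yields
\[
\Phi^{-1}(\Gamma(y))\ge\int_0^y\frac{\Gamma'}{I(\Gamma)}\ge\frac yv .
\]
Thus $\Gamma(y)\ge\Phi(y/v)$ for all $y>0$. It follows that $\limsup\Pr(|w_n|>x)\le\Pr(|W|\ge x)\le2\{1-\Phi(x/v)\}$, a contradiction.
\end{proof}

\paragraph{The tilted sample.}
If $\sigma_b=0$, then $W_n=0$ and \eqref{eq:main} follows from the central limit theorem. Assume $\sigma_b>0$. Fix $t\in(0,1]$. Constants $C$ and $o(\cdot)$ terms may depend on $t$, which we send to zero only at the end. The notation $o_{L^q}(1)$ means convergence to zero in $L^q$.

Put $v_i=t\,\nu(X_i)b(X_i)/\sqrt n$. For large $n$, generate a binary $\tilde D_i$ from $(X_i,D_i)$ and independent randomness, by maximal coupling, so that $\eta_i=\tilde D_i-D_i$ satisfies
\[
\E[\eta_i\mid X_i]=v_i,\qquad \E[|\eta_i|\mid X_i]=|v_i| .
\]
The variables $\omega_i=(O_i,\tilde D_i)$ are i.i.d. By overlap,
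\begin{equation}\label{eq:rare}
\E[|\eta_i|\mid X_i,D_i]+\E[|\eta_i|\mid X_i,\tilde D_i]+|v_i|\le Cn^{-1/2}.
\end{equation}
Let $\tilde f_k$ and $\tilde F_k$ be the fit and the maximum on $T_k$ with the labels $\tilde D_i$. Define
\[
h_k=\hat f_k-f_0,\qquad \tilde h_k=\tilde f_k-f_0,\qquad
\zeta_k=\frac{\sqrt n}{t}(\tilde f_k-\hat f_k),\qquad G_k=\frac{\tilde F_k-F_k}{t}.
\]
The function $\zeta_k$ is the response of the learner to the tilt. A superscript $-i$ denotes deletion of observation $i$, and has no effect when $i\notin T_k$. Put
\[
H_i=\sum_k\big(\|h_k-h_k^{-i}\|_\infty+\|\tilde h_k-\tilde h_k^{-i}\|_\infty\big),\qquad
M=\sum_k\big(\|h_k\|_\infty+\|\tilde h_k\|_\infty\big).
\]

The law of $(X_i,\tilde D_i)_{i\le n}$ has density $\prod_i\{1+tb(X_i)u_i/\sqrt n\}$ relative to that of $(X_i,D_i)_{i\le n}$. The second moment of this density is at most $e^{\sigma_b^2}$. Assumption~\ref{as:convex}, the Cauchy--Schwarz inequality and boundedness of $M$ therefore give
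\begin{equation}\label{eq:mom}
\max_i\|H_i\|_{L^4}=o(n^{-1/2}),\qquad \|M\|_{L^4}=o(1),\qquad
\E\|h_k\|_{P,2}^2+\E\|\tilde h_k\|_{P,2}^2=o(n^{-1/2}).
\end{equation}
Since $h_k^{-i}$ and $\tilde h_k^{-i}$ are independent of $X_i$, it follows that, uniformly in $i$,
\begin{equation}\label{eq:insample}
\E h_k(X_i)^2+\E\tilde h_k(X_i)^2=o(n^{-1/2}).
\end{equation}

\begin{lemma}[Linear sums]\label{lem:lin}
For $h=h_k$ and for $h=\tilde h_k$,
\begin{equation}\label{eq:comp}
\sum_{i\in T_k}(\eta_i-v_i)h(X_i)=o_{L^2}(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:func}
\frac1t\sum_{i\in T_k}\eta_ih_k(X_i)=\frac m{\sqrt n}P[b(\hat e_k-e_0)]+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var} to $U_i=(\eta_i-v_i)h(X_i)$. The fit $h$ and its deleted versions use only one of the two sets of labels, so \eqref{eq:rare} can be applied conditionally on the covariates and that set of labels. Since $\E_i[(\eta_i-v_i)h^{-i}(X_i)]=0$,
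\[
\|\E_iU_i\|_{L^2}\le Cn^{-1/2}\|H_i\|_{L^2}=o(n^{-1}).
\]
By \eqref{eq:insample}, $\E U_i^2\le Cn^{-1/2}\E h(X_i)^2=o(n^{-1})$. By Lemma~\ref{lem:cvx}(b),
\[
\sum_{i\ne j}\E\Var_jU_i\le\frac C{\sqrt n}\sum_j\E\sum_{i\ne j}(h-h^{-j})(X_i)^2\le\frac C{\sqrt n}\sum_j\E H_j=o(1).
\]
This proves \eqref{eq:comp}.

Let $g=b(\hat e_k-e_0)$. Then $g=\nu bh_k+O(h_k^2)$. By \eqref{eq:comp} and \eqref{eq:insample}, the left side of \eqref{eq:func} equals $n^{-1/2}\sum_{i\in T_k}g(X_i)+o_P(1)$. Apply Lemma~\ref{lem:var} to $U_i=n^{-1/2}\{g(X_i)-Pg\}$. Comparison with the deleted fits gives
\[
\|\E_iU_i\|_{L^2}\le Cn^{-1/2}\|H_i\|_{L^2},\qquad \E\Var_jU_i\le Cn^{-1}\E H_j^2\quad(j\ne i).
\]
Also $\E U_i^2\le Cn^{-1}\E M^2$. By \eqref{eq:mom}, $\sum_iU_i=o_{L^2}(1)$, which proves \eqref{eq:func}.
\end{proof}

For $c=1,\dots,K$, fix a matching of $\mathcal I_{2c-1}$ with $\mathcal I_{2c}$, and let $\mathcal P_c$ be its set of pairs. We write a pair as $l=(i,j)$ with $i$ in the odd fold, and put $\omega_l=(\omega_i,\omega_j)$. By a \emph{linear form} we mean
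\[
g_0(\omega_l)+\sum_k\{g_{k,1}(\omega_l)\zeta_k(X_i)+g_{k,2}(\omega_l)\zeta_k(X_j)\},
\]
where the coefficient functions are fixed and bounded. Put
\[
\Xi=1+\sum_k\Big\{P\zeta_k^2+\frac1n\sum_{i=1}^n\zeta_k(X_i)^2\Big\}.
\]

\begin{lemma}[Reflection]\label{lem:refl}
We have $\|\Xi\|_{L^2}=O(1)$. Let $Q(\omega_l;\zeta)$ be a product of two linear forms, and let $\bar Q(\zeta)$ be its integral over a new pair. Then
\begin{equation}\label{eq:lln}
\frac1n\sum_{l\in\mathcal P_c}\{Q(\omega_l;\zeta)-\bar Q(\zeta)\}=o_{L^2}(1).
\end{equation}
Furthermore,
\begin{equation}\label{eq:refl}
\|b-2\zeta_k\|_\nu\le\sigma_b+o_{L^2}(1),\qquad \|\zeta_k\|_\nu\le\sigma_b+o_{L^2}(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (the training sample).} Lemma~\ref{lem:cvx}(a) and \eqref{eq:comp} give
\begin{equation}\label{eq:firm}
\frac1m\sum_{i\in T_k}\bar\nu_i\zeta_k(X_i)^2\le\Pn_{T_k}[\nu b\zeta_k]+o_{L^2}(1).
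\end{equation}
Here $\bar\nu_i$ is a value of $\Lambda''$ between the two fits at $X_i$, so $\bar\nu_i\ge c_B$ and $|\bar\nu_i-\nu(X_i)|\le M$. In particular $\|\Pn_{T_k}\zeta_k^2\|_{L^2}=O(1)$.

\emph{Step 2 (passing to the population).} Let $\Theta=\|\Xi\|_{L^2}$, which is finite for each $n$. Apply Lemma~\ref{lem:var} with the pairs as independent variables. Take $U_l$ to be the summands of \eqref{eq:lln}, including the factor $1/n$, and $U_l=0$ for $l\notin\mathcal P_c$.

Let $\zeta^{(l)}$ be $\zeta$ recomputed after replacing pair $l$ by an independent copy. Put $\bar H_l=\max_k\|\zeta_k-\zeta_k^{(l)}\|_\infty$. Replace the two observations in turn, passing each time through the deleted fit. Then \eqref{eq:mom} gives $\max_l\|\bar H_l\|_{L^4}=o(1)$. For any two pairs $l=(i,j)$ and $l'$, replacing $\zeta$ by $\zeta^{(l')}$ changes $U_l$ by at most
\begin{equation}\label{eq:change}
\frac Cn\,\bar H_{l'}\Big\{1+\bar H_{l'}+\sum_k\big(|\zeta_k(X_i)|+|\zeta_k(X_j)|+\|\zeta_k\|_{P,2}\big)\Big\}.
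\end{equation}
The same bound holds with $\zeta^{(l')}$ in place of $\zeta$ inside the braces. Hence
\[
\sum_{l\ne l'}\E\Var_{l'}U_l\le C\max_{l'}\E[\bar H_{l'}^2(\Xi+\bar H_{l'}^2)]=o(\Theta).
\]
Since $\|\zeta_k\|_\infty\le C\sqrt nM$, we also have $\sum_l\E U_l^2\le C\E[(n^{-1}+M^2)\Xi]=o(\Theta)$.

With $\zeta^{(l)}$ substituted, $U_l$ has mean zero given the other pairs, because $\zeta^{(l)}$ is independent of $\omega_l$. Use the second form of \eqref{eq:change} with $l'=l$, and the Cauchy--Schwarz inequality conditionally on the other pairs. This gives
\[
\|\E_lU_l\|_{L^2}\le\frac Cn\|\bar H_l\|_{L^4}\big(\|\bar H_l\|_{L^4}+\Theta^{1/2}\big).
\]
Thus the left side of \eqref{eq:lln} has $L^2$ norm $o(\Theta^{1/2})$.

In particular, the average of $\zeta_k^2$ over any fold differs from $P\zeta_k^2$ by $o(\Theta^{1/2})$ in $L^2$. Together with Step~1, this gives $\Theta\le C+o(\Theta^{1/2})$. So $\Theta=O(1)$, and \eqref{eq:lln} follows.

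\emph{Step 3 (reflection).} Since $\E[M\Xi]\to0$, we may replace $\bar\nu_i$ by $\nu(X_i)$ in \eqref{eq:firm}, at a cost of $o_{L^1}(1)$. By \eqref{eq:lln}, $\|\zeta_k\|_\nu^2\le P[\nu b\zeta_k]+o_{L^1}(1)$. Expanding the square gives $\|b-2\zeta_k\|_\nu^2\le\sigma_b^2+o_{L^1}(1)$. The triangle inequality then gives the second bound in \eqref{eq:refl}.
\end{proof}

We now replace $W_n$ by
\[
W_{n,t}=\frac1{\sqrt n}\sum_is_{k(i)}b(X_i)u_i-\frac2r\sum_ks_kG_k .
\]

\begin{lemma}[The replacement and its increments]\label{lem:sur}
We have $|W_n-W_{n,t}|\le2t\sigma_b^2+o_P(1)$. For $i\in T_k$,
\begin{equation}\label{eq:incr}
G_k-G_k^{-i}=n^{-1/2}u_i\zeta_k^{-i}(X_i)+R_{k,i},\qquad \sum_{i\in T_k}\E R_{k,i}^2\to0 .
\end{equation}
\end{lemma}

\begin{proof}
The tilted objective equals the original one plus $\sum_{i\in T_k}\eta_i(f-f_0)(X_i)$. Evaluating each objective at the maximizer of the other gives
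\[
\frac1t\sum_{i\in T_k}\eta_ih_k(X_i)\le G_k\le\frac1t\sum_{i\in T_k}\eta_i\tilde h_k(X_i).
\]
By \eqref{eq:comp} and Lemma~\ref{lem:refl}, the two bounds differ by
\[
t\,\frac mn\,\Pn_{T_k}[\nu b\zeta_k]+o_P(1)\le t\,\frac mn\,\sigma_b^2+o_P(1).
\]
The first claim follows from \eqref{eq:func} and $r=2Km/n$.

Next apply Lemma~\ref{lem:cvx}(c) to both objectives. With $d_i=(\tilde f_k-\hat f_k)(X_i)$,
\begin{align*}
t(G_k-G_k^{-i})&=\eta_i\tilde h_k(X_i)+\ell_i(\tilde f_k)-\ell_i(\hat f_k)+O(H_i)\\
&=u_id_i+\eta_i\tilde h_k(X_i)+O(M|d_i|+H_i).
\end{align*}
Here $d_i=t\,n^{-1/2}\zeta_k^{-i}(X_i)+O(H_i)$. By \eqref{eq:rare} and \eqref{eq:insample}, $\sum_i\E[\eta_i^2\tilde h_k(X_i)^2]\to0$. Also $\E[M^2\sum_id_i^2]\le C\E[M^2\Xi]\to0$ and $\sum_i\E H_i^2\to0$. This proves \eqref{eq:incr}.
\end{proof}

\begin{lemma}[Gaussian domination]\label{lem:tail}
The law of $W_{n,t}$ is symmetric, and for $x>0$,
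\[
\limsup_n\Pr(|W_{n,t}|>x)\le2\{1-\Phi(x/(\kappa\sigma_b))\}.
\]
\end{lemma}

\begin{proof}
Given the data and a vector of $n/2$ signs, swap the two observations in each pair whose sign is negative. Let $w$ be the resulting value of $W_{n,t}$, as a function of the signs. Swapping every pair exchanges $G_{2c-1}$ with $G_{2c}$ and negates the linear term, so $w$ is odd. Swaps preserve the law of the data. Hence $W_{n,t}$ is symmetric, and expectations involving $\nabla w$ may be computed at the original configuration.

Consider $l=(i,j)\in\mathcal P_c$. If $T_k$ contains both members or neither, the swap leaves $G_k$ unchanged. If it contains only $i$, then $G_k^{-i}$ and $\zeta_k^{-i}$ are unchanged. Applying \eqref{eq:incr} before and after the swap gives
\[
\nabla_lG_k=\frac{u_i\zeta_k(X_i)-u_j\zeta_k(X_j)}{2\sqrt n}+R'_{k,l},\qquad\sum_l\E (R'_{k,l})^2\to0 .
\]
Here we replaced $\zeta_k^{-i}$ by $\zeta_k$ at a cost of $O(H_i)$. If $T_k$ contains only $j$, the main term has the opposite sign. Therefore
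\[
\nabla_lw=\frac{u_i\beta_c(X_i)-u_j\beta_c(X_j)}{\sqrt n}+R''_l,\qquad\sum_l\E (R''_l)^2\to0,
\]
where
\[
\beta_c=\begin{cases}\displaystyle\frac1{2r}\sum_{k\notin\{2c-1,2c\}}(b-2\zeta_k)&\text{(separate)},\\[14pt]
\displaystyle b+\frac1r(\zeta_{2c-1}+\zeta_{2c})&\text{(pooled)}.\end{cases}
\]
The first sum has $2r$ terms. In both cases \eqref{eq:refl} gives $\|\beta_c\|_\nu\le\kappa\sigma_b+o_{L^2}(1)$. By \eqref{eq:lln},
\[
\frac1n\sum_c\sum_{(i,j)\in\mathcal P_c}\{u_i\beta_c(X_i)-u_j\beta_c(X_j)\}^2=\frac1K\sum_c\|\beta_c\|_\nu^2+o_{L^2}(1).
\]
Thus $|\nabla w|\le\kappa\sigma_b+o_{L^2}(1)$. In addition,
\[
\max_l|\nabla_lw|\le C(n^{-1/2}+M)+\Big\{\sum_l(R''_l)^2\Big\}^{1/2}=o_{L^2}(1).
\]
By Markov's inequality, for each $\delta>0$ the hypothesis of Lemma~\ref{lem:cube} holds with $v=\kappa\sigma_b$ with probability tending to one. Apply that lemma given the data, and average.
\end{proof}

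\begin{lemma}[Independence]\label{lem:ind}
In every subsequential limit $(A,W)$ of $(A_n,W_{n,t})$, the variable $A$ is $\mathcal N(0,\sigma^2-\sigma_b^2)$ and is independent of $W$.
\end{lemma}

\begin{proof}
Let $A^{-i}$ and $W^{-i}$ be the two statistics with observation $i$ deleted from every sum and fit. By \eqref{eq:incr},
\[
W_{n,t}-W^{-i}=n^{-1/2}u_ig_i(X_i)+R_i,\qquad g_i=s_{k(i)}b-\frac2r\sum_{k:\,i\in T_k}s_k\zeta_k^{-i},
\]
with $\sum_i\E R_i^2\to0$. The function $g_i$ does not depend on $\omega_i$.

Put $\Delta_i=n^{-1/2}|a_i|+|W_{n,t}-W^{-i}|$. Then $\sum_i\E\min(\Delta_i^2,\Delta_i^4)\to0$. Indeed, the $a_i$ have one of two fixed square-integrable laws, $\sum_i\E(R_i^2+H_i^2)\to0$, and $n^{-2}\sum_i\E\zeta_k(X_i)^4\le C\E[M^2\Xi]\to0$.

For real $x,y$, let $\chi=\exp\{\mathrm i(xA_n+yW_{n,t})\}$, and define $\chi_i$ from $(A^{-i},W^{-i})$ in the same way. Taylor's theorem gives
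\[
\chi=\chi_i\big[1+\mathrm in^{-1/2}\{xa_i+yu_ig_i(X_i)\}\big]+O\big(|R_i|+\min(\Delta_i,\Delta_i^2)\big).
\]
Multiply by $n^{-1/2}a_i$, take expectations, and sum over $i$. The remainder tends to zero by the Cauchy--Schwarz inequality. Since $\E a_i=0$ and $\E[a_iu_i\mid X_i]=0$,
\[
\E[A_n\chi]=\frac{\mathrm ix}n\sum_i\E a_i^2\,\E\chi_i+o(1)=\mathrm ix(\sigma^2-\sigma_b^2)\E\chi+o(1).
\]
The sequence $A_n$ is bounded in $L^2$, so this identity passes to the limit. The characteristic function $\Upsilon$ of $(A,W)$ therefore solves $\partial_x\Upsilon=-x(\sigma^2-\sigma_b^2)\Upsilon$. Hence $\Upsilon(x,y)=e^{-x^2(\sigma^2-\sigma_b^2)/2}\Upsilon(0,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tail}, $(A_n,W_{n,t})$ is tight. In any subsequential limit, $W$ is symmetric and $|W|$ is stochastically no larger than $|\mathcal N(0,\kappa^2\sigma_b^2)|$. By Lemma~\ref{lem:ind}, $A$ is an independent centered normal variable. For $y>0$, the probability $\Pr(|A+w|\ge y)$ is a nondecreasing function of $|w|$. Since $A+W$ is symmetric,
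\[
\Pr(\pm(A+W)\ge y)\le1-\Phi\Big(\frac y{\sqrt{\sigma^2-\sigma_b^2+\kappa^2\sigma_b^2}}\Big).
\]
This bound does not depend on $t$. By Lemma~\ref{lem:sur}, letting $t\downarrow0$ gives the same bound for $\limsup_n\Pr(\pm(A_n+W_n)\ge y)$. Proposition~\ref{prp:exp} now yields \eqref{eq:main}. The statements on size, coverage, rate and power follow.

For equality, let $\phi$ be an $L_2(P)$-orthonormal basis of the span of $1$, $f_0$ and $b$. After deleting a null set of covariate values, $\phi$ is bounded and spans these functions pointwise. Take $J_m=0$, and let $\mathcal F_m$ be the part of the span bounded by some $B>\|f_0\|_\infty$. Proposition~\ref{prp:learners}(a) gives stability. Outside an event of exponentially small probability, $\Pn_T\phi\phi^\top$ has smallest eigenvalue at least $1/2$. There \eqref{eq:foc} with $f=f_0$ gives $\|\hat f-f_0\|_\infty\le C\|\Pn_T[u\phi]\|_2$, so Assumption~\ref{as:convex}(ii) holds.

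With probability tending to one the constraint is slack, and \eqref{eq:logit} applies with $\Pi b=b$. Thus $\beta=-b$ under separate training and $\beta=\kappa b$ under pooled training. The central limit theorem gives equality in \eqref{eq:main}.
\end{proof}

\section{Appendix: Proofs for the Examples}

\subsection{Proof of Proposition~\ref{prp:learners}}\label{app:learners}

Take $T=\{1,\dots,m\}$ and write $\phi_i=\phi(X_i)$ for the vector of regressors of observation $i$. Let $\hat f-\hat f^{-1}=\phi^\top\Delta$.

\emph{(a)} Put $\bar p=\sup_x\|\phi(x)\|_2^2$, so that $\bar p\ge p$. The matrix Chernoff bound \citep{tropp} gives
\[
\Pr\Big\{\lambda_{\min}\Big(\sum_{i=2}^m\phi_i\phi_i^\top\Big)\le\frac{m-1}2\Big\}\le p\,e^{-(m-1)/(8\bar p)}=o(m^{-4}).
\]
Outside this event, Lemma~\ref{lem:cvx}(b) gives $c_B(m-1)\|\Delta\|_2^2/2\le\sqrt{\bar p}\,\|\Delta\|_2$. Hence $\|\phi^\top\Delta\|_\infty\le C\bar p/m=o(m^{-1/2})$. On the event itself the difference is at most $2B$.

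\emph{(b)} The conditions imply $q\lambda\to0$. For $T'=T$ and $T'=T\setminus\{1\}$, let $\hat\Sigma=m^{-1}\sum_{i\in T'}\phi_i\phi_i^\top$. By Hoeffding's inequality and a union bound, with probability $1-O(m^{-9/2})$ both samples satisfy
\[
\Big\|\frac1m\sum_{i\in T'}u_i\phi_i\Big\|_\infty\le\frac\lambda2,\qquad\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\lambda .
\]
All fits are bounded, so the complementary event is negligible in Assumption~\ref{as:convex}. We work on the displayed event, with $m$ large.

Let $\hat\gamma$ be any maximizer on $T'$, and put $\delta=\hat\gamma-\gamma_*$ and $|\delta|_*^2=\delta^\top\hat\Sigma\delta$. Apply \eqref{eq:foc} with $f=\phi^\top\gamma_*$, using $\|\gamma_*\|_1-\|\hat\gamma\|_1\le2\sqrt q\|\delta\|_2-\|\delta\|_1$. This gives
\[
c_B|\delta|_*^2+\frac\lambda2\|\delta\|_1\le\sqrt q\,\lambda|\delta|_*+2\sqrt q\,\lambda\|\delta\|_2 .
\]
The Gram matrix bound gives $\|\delta\|_2\le C(|\delta|_*+\sqrt\lambda\|\delta\|_1)$. Since $q\lambda\to0$, the resulting $\ell_1$ term can be absorbed on the left. Thus
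\[
|\delta|_*+\|\delta\|_2\le C\sqrt q\,\lambda,\qquad\|\delta\|_1\le Cq\lambda .
\]
This proves Assumption~\ref{as:convex}(ii). It also shows that the constraint is slack at every maximizer. By concavity, the constrained and unconstrained problems then have the same maximizers, which gives the last claim of the proposition.

We bound the size $\hat q$ of the support of $\hat\gamma$ as in \citet{bc}. By the optimality conditions, each coordinate of $m^{-1}\sum_{i\in T'}(\hat e-e_0)(X_i)\phi_i$ on the support has absolute value at least $\lambda/2$. The corresponding submatrix of $\hat\Sigma$ has norm at most $C+\hat q\lambda$. Therefore
\[
\frac{\hat q\lambda^2}4\le(C+\hat q\lambda)\,\frac1m\sum_{i\in T'}(\hat e-e_0)(X_i)^2\le C(1+\hat q\lambda)q\lambda^2 ,
\]
so $\hat q\le Cq$. Hence $\Delta$ has at most $Cq$ nonzero entries. For $T'=T\setminus\{1\}$ it follows that $\Delta^\top\hat\Sigma\Delta\ge\|\Delta\|_1^2/(Cq)$. Lemma~\ref{lem:cvx}(b) gives $c_Bm\Delta^\top\hat\Sigma\Delta\le\|\Delta\|_1$. Thus
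\[
\|\hat f-\hat f^{-1}\|_\infty\le\|\Delta\|_1\le Cq/m=o(m^{-1/2}),
\]
which is Assumption~\ref{as:convex}(iii). \qed

\subsection{Proof of Proposition~\ref{prp:fail}}\label{app:fail}

In this model $f_0=0$, $A_n=0$ and $\sigma=\sigma_b=2$. For a training set $T$ let $S=\sum_{i\in T}(2D_i-1)$, so that $\Pn_T[bu]=2S/m$. On any event where all $2K$ fits satisfy
\begin{equation}\label{eq:over}
P[b(\hat e-e_0)]=(1+\epsilon)\Pn_T[bu]+o_P(n^{-1/2}),
\end{equation}
Proposition~\ref{prp:exp} gives
\[
\frac{\hat\theta}{\SE}=-\frac{1+2\epsilon}{\sqrt n}\sum_is_{k(i)}(2D_i-1)+o_P(1).
\]

\emph{(a)} Take the constant fit $\hat f=2(1+\epsilon)S/m$, and define $\hat f^{-i}$ by dropping the $i$th term of $S$. This fit is bounded, satisfies $\E\hat f^4=O(m^{-2})$, and changes by $2(1+\epsilon)/m$ on deletion. It obeys \eqref{eq:over}, which gives the stated size.

\emph{(b)} Divide $[0,1]$ into $m^3$ equal cells, and let $j(x)$ be the cell of $x$. For $\epsilon>0$ put
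\[
f_\gamma(x)=\gamma_{j(x)}+\frac{2(1+\epsilon)}{R\sqrt m}\sum_j\gamma_j .
\]
The map $\gamma\mapsto f_\gamma$ is linear and injective. Let
\[
\mathcal F_m=\{f_\gamma:\|\gamma\|_\infty\le R/\sqrt m,\ \|f_\gamma\|_\infty\le m^{-1/3}\},\qquad J_m(f_\gamma)=\tfrac14\|\gamma\|_1 .
\]
Assumption~\ref{as:convex}(i) and (ii) hold by construction.

For stability, let $H=\|\hat f-\hat f^{-i}\|_\infty$. The values of $\hat f-\hat f^{-i}$ differ from each other by at most $4R/\sqrt m$. If $H>8R/\sqrt m$, they all have absolute value at least $H/2$. Lemma~\ref{lem:cvx}(b) then gives $H\le4/\{c_B(m-1)\}$, a contradiction for large $m$.

Put $x_0=R/\{5\epsilon(1+\epsilon)\}$. Consider the event that the training covariates lie in distinct cells and $|S|\le x_0\sqrt m$. Its probability tends to $1-2\{1-\Phi(x_0)\}$. On this event, set $\gamma_{j(X_i)}=(2D_i-1)R/\sqrt m$, and set $\gamma_j=0$ on empty cells. Then $f_\gamma=2(1+\epsilon)S/m$ on the empty cells, and $\|f_\gamma\|_\infty=O(m^{-1/2})$. Since $\Lambda'(y)=1/2+y/4+O(|y|^3)$,
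\[
\sum_{i\in T}\{D_i-\Lambda'(f_\gamma(X_i))\}=-\epsilon S/2+O(1).
\]
The derivative of the log-likelihood in $\gamma_j$ contains this sum multiplied by $2(1+\epsilon)/(R\sqrt m)$. That product has absolute value at most $1/5+o(1)$, and on an empty cell it is the whole derivative. On the cell of $X_i$ the derivative also contains $D_i-1/2+o(1)$. It therefore has the sign of $\gamma_j$ and magnitude at least $3/10-o(1)$.

Because $1/5<1/4<3/10$, the concave penalized objective strictly decreases in every feasible direction. So $f_\gamma$ is the unique maximizer. The occupied cells have total probability $m^{-2}$, and \eqref{eq:over} follows on this event.

A union bound over the $2K$ fits now gives
\[
\liminf_n\Pr(\hat\theta/\SE>z_{1-\alpha})\ge1-\Phi\Big(\frac{z_{1-\alpha}}{1+2\epsilon}\Big)-4K\Big\{1-\Phi\Big(\frac R{5\epsilon(1+\epsilon)}\Big)\Big\}.
\]
For fixed $R$ and $\epsilon\downarrow0$, the first tail probability exceeds $\alpha$ by an amount of order $\epsilon$, while the last term is $o(\epsilon)$. The bound therefore exceeds $\alpha$ for small $\epsilon$. With $\epsilon=R^{1/3}$ and $R\to\infty$, it tends to $1/2$. \qed

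\end{document}
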